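# A short proof of the penalty design theorem for linear optimal control under state and input constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the main theorem of Malisani, Chaplais and Petit (2011) on interior penalties for single-input single-output linear time-varying systems. Suppose that a strictly interior control exists and that the penalized problem has a unique solution. Then the output constraint can be dropped, and the input constraint made strict, without changing this solution. If the output matrix is Lipschitz in time, the solution also stays at a positive distance from all the bounds. The proof consists of one divergent integral and one needle variation. It needs no assumption on how the input touches its bounds, and covers all output exponents $n_y\ge2$ and input exponents $n_u>0$. An example shows that the output margin can be lost when the output matrix is only Hölder continuous.**

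## I. INTRODUCTION

This paper revisits the theorem by which Malisani, Chaplais and Petit [1, Theorem 4] remove the constraints from a penalized optimal control problem for a linear time-varying system.

An interior penalty method adds to the cost the integral of a function that blows up at the constraints. The method is useful when the minimizer stays away from the constraints, since it then satisfies unconstrained stationarity conditions. This property requires a proof, because an unbounded function of time can have a finite integral.

Bonnans and Guilbaud [2] settled the question for logarithmic penalties on the input. In [1], where an output is constrained as well, the optimal control is interpolated with a strictly interior one. The resulting gain is estimated from the derivatives of the penalties and the time spent near each bound, and three cases are examined. This requires an assumption on the order of contact of the input with its bounds.

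The same authors later treated nonlinear systems [3], [4], and [4] is the closest work to this one. As we recall its argument, the state is shown to be interior first, through a lower bound on the time spent near the constraint. The nearly saturated values of the input are then moved slightly inward, and the gain is estimated by the derivative of a convex penalty, with no contact assumption. More recently, Malisani [5], [6] treated logarithmic penalties and mixed constraints. His estimates are longer, and they also yield the convergence of the multipliers, which is not considered here.

We keep the order of [4], output first and input second, and simplify both steps. For the output, a comparison with $\int dt/(\tau-t)$ replaces the measure estimates. The underlying idea, that a Lipschitz function cannot cross a steep barrier at finite cost, is already in [1]; see also Schiela [7]. For the input, we *switch the control off* wherever its penalty exceeds a large level. This is a needle variation in the sense of Pontryagin [8], made on a measurable set. The gain is read directly from the value of the penalty, so neither convexity nor differentiability of the input penalty is used. There is no amplitude to tune, no case distinction and no adjoint state. The contribution is this simplification.

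Section II states the problem. Sections III and IV contain the two steps, and Section V deduces the main result. Section VI, on which the main result does not depend, examines output matrices that are not Lipschitz. Section VII concludes.

## II. PRESENTATION OF THE PROBLEM

### A. System and notations

A *control* is a measurable function $u:[0,1]\to[-1,1]$. Its state $x^u$ and scalar output $y^u$ are given by

$$\dot x=A(t)x+B(t)u,\qquad x(0)=x_0\in\mathbb R^n,\qquad y=C(t)x, \tag{1}$$

where $A,B,C$ are bounded and measurable. The cost is $J(u)=\int_0^1\ell(x^u,u,t)\,dt$, where $\ell$ is smooth and $\Lambda$-Lipschitz. Set

$$\begin{aligned}
U^{\rm ad}&=\{u:\ |y^u|\le1\},\\
V^{\rm ad}&=\{u:\ |u|<1,\ |y^u|<1\},\\
W^{\rm ad}(\beta)&=\{u:\ |u|\le1-\beta,\ |y^u|\le1-\beta\}.
\end{aligned}$$

Controls are identified when they agree almost everywhere (a.e.). Constraints hold a.e., except that those on a continuous output hold at every time. The Lebesgue measure of a set $E$ is written $|E|$.

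Each $x^u$ has a bounded derivative, so it is Lipschitz in time. The transition matrix $\Phi$ of $A$ is bounded on $[0,1]^2$, and

$$x^u(t)-x^v(t)=\int_0^t\Phi(t,s)B(s)\,(u-v)(s)\,ds.$$

Hence there is $M>0$ such that, for all controls $u,v$,

$$\|x^u-x^v\|_\infty+\|y^u-y^v\|_\infty\le M\|u-v\|_1, \tag{2}$$

and therefore

$$|J(u)-J(v)|\le\Lambda(1+M)\|u-v\|_1. \tag{3}$$

### B. The penalized problems

The penalties of [1, (24)–(25)] are

$$\gamma_y(s)=\left(\frac1{\sqrt{1-s^2}}-\frac12\right)^{n_y},\qquad \gamma_u(s)=\left(\frac1{\sqrt{1-s^2}}-\frac12\right)^{n_u} \tag{4}$$

for $|s|<1$, with $n_y,n_u>0$. They are positive and smooth on $(-1,1)$ and tend to $+\infty$ at $\pm1$. We give them the value $+\infty$ for $|s|\ge1$. Fix $\epsilon>0$ and define

$$K(u)=J(u)+\epsilon\int_0^1\big[\gamma_y(y^u)+\gamma_u(u)\big]\,dt.$$

Problems (9) and (10) of [1] are, respectively,

$$\min_{u\in U^{\rm ad}}K(u), \tag{P1}$$

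$$\min_{|u|<1}K(u). \tag{P2}$$

We use the first two assumptions of [1].

*Assumption 1 (existence, uniqueness):* Problem (P1) has exactly one solution $u^*$.

*Assumption 2 (accessibility):* Some control $\bar u$ belongs to $W^{\rm ad}(\beta_0)$, with $\beta_0\in(0,1)$.

In particular, $K(u^*)\le K(\bar u)<+\infty$.

Theorem 4 of [1] states that (P1) and (P2) have the same unique solution when $n_y>2$ and $n_u>\max\{1,2(q-1)\}$. Here $q$ is the order of contact postulated in a third assumption, which applies when $\operatorname{ess\,sup}u^*=1$. The proof in [1] goes through two stronger properties, which carry most of the theorem's content.

**(C1)** $u^*\in W^{\rm ad}(\beta)$ for some $\beta\in(0,1)$.

**(C2)** $K(u)=+\infty$ whenever $|u|<1$ and $u\notin V^{\rm ad}$.

We prove the equivalence for every bounded measurable $C$, and (C1)–(C2) for Lipschitz $C$. The derivation of (C1)–(C2) in [1] also needs regularity, since its Appendix B takes $C$ out of a time integral as a constant. Section VI shows that both properties can fail without regularity.

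## III. FEASIBILITY OF THE OUTPUT

*Lemma 1:* Under Assumption 2, let $C$ be Lipschitz and $n_y\ge2$. If $K(u)<+\infty$, then $\max_t|y^u(t)|<1$.

*Proof:* The output $y=Cx^u$ is Lipschitz, say with constant $k>0$, and $|y(0)|=|y^{\bar u}(0)|<1$. For $|s|<1$,

$$\gamma_y(s)\ \ge\ \left(\frac1{2\sqrt{1-s^2}}\right)^{n_y}\ \ge\ \frac{c}{1-|s|},\qquad c=2^{-n_y-1}.$$

Suppose that $|y|$ reaches $1$, for the first time at $\tau>0$. Then $0<1-|y(t)|\le k(\tau-t)$ for $t<\tau$, so

$$\int_0^\tau\gamma_y(y)\,dt\ \ge\ \frac ck\int_0^\tau\frac{dt}{\tau-t}=+\infty.$$

Since $J(u)$ is finite and the penalties are nonnegative, $K(u)=+\infty$. ∎

## IV. FROM INTERIOR OUTPUT TO INTERIOR INPUT

*Lemma 2:* Under Assumptions 1 and 2, if $\|y^{u^*}\|_\infty<1$, then $\|u^*\|_\infty<1$.

*Proof:* Write $K(u)=F(u)+\epsilon\int_0^1\gamma_u(u)\,dt$. The function $\gamma_y$ is Lipschitz on compact subintervals of $(-1,1)$. So (2) and (3) give $\rho,L>0$ such that every control $v$ with $\|v-u^*\|_1\le\rho$ satisfies

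$$v\in U^{\rm ad},\qquad F(v)-F(u^*)\le L\|v-u^*\|_1. \tag{5}$$

Let $E=\{t:\gamma_u(u^*(t))>N\}$. Since $\gamma_u(u^*)$ is integrable, we can fix $N$ so large that

$$|E|\le\rho,\qquad \epsilon\,(N-\gamma_u(0))>L.$$

Set $v=0$ on $E$ and $v=u^*$ elsewhere. Then $\|v-u^*\|_1\le|E|\le\rho$, so (5) and the optimality of $u^*$ give

$$0\ \le\ K(v)-K(u^*)\ \le\ \big[L-\epsilon\,(N-\gamma_u(0))\big]\,|E|.$$

The bracket is negative, hence $|E|=0$. Thus $\gamma_u(u^*)\le N$ a.e. As $\gamma_u$ tends to $+\infty$ at $\pm1$, this gives $\|u^*\|_\infty<1$. ∎

## V. MAIN RESULT

*Theorem 1:* Under Assumptions 1 and 2, take the penalties (4) with $n_y\ge2$ and $n_u>0$.

1. Problem (P2) has exactly one solution, and this solution is $u^*$.
2. If $C$ is Lipschitz, then (C1) and (C2) hold. In this case, all the conclusions remain true when $\gamma_y$ is extended outside $[-1,1]$ by any nonnegative Borel function instead of $+\infty$.

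*Proof:* If $K(u)<+\infty$, both penalties are finite a.e. Then $|u|<1$ and $|y^u|<1$ a.e., so $u$ is admissible for both problems. Hence (P1) and (P2) have the same controls of finite cost, and $\bar u$ is one of them. They therefore have the same solutions, which proves the first statement.

Let $C$ be Lipschitz. Lemma 1 gives (C2), and also $\|y^{u^*}\|_\infty<1$. Lemma 2 then gives (C1).

Finally, the proof of Lemma 1 uses only the values of $\gamma_y$ on $(-1,1)$ and its nonnegativity elsewhere. Under any nonnegative extension, an output either stays in $(-1,1)$ or has infinite cost. So $K$ does not depend on the extension. ∎

The first statement contains Theorem 4 of [1], without its third assumption and for a larger range of exponents. Under the second, the unconstrained variable $\nu^*=\tanh^{-1}(u^*)$ used in the algorithm of [1] is bounded.

## VI. OUTPUT MATRICES THAT ARE NOT LIPSCHITZ

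### A. The input margin persists

*Proposition 1:* Under Assumptions 1 and 2, let $n_y,n_u\ge1$, with $C$ only bounded and measurable. Then $\|u^*\|_\infty<1$.

*Proof:* See the Appendix. ∎

For the exponents allowed in [1], the equivalence therefore also holds when the constraint in (P2) is read as $\|u\|_\infty<1$. Moreover, the third assumption of [1] is always vacuously true.

### B. The output margin can be lost

Fix $n_y\ge2$, $n_u\ge1$ and $0<\kappa<2/(n_y+2)$, so that $\kappa<1/2$. With $s=1-t$ and $\lambda>0$, consider

$$\dot x=u,\qquad x(0)=0,\qquad C(t)=2(1-s^\kappa),\qquad \ell=-\lambda u.$$

Assumption 2 holds with $\bar u=0$. The set $U^{\rm ad}$ is closed, bounded and convex in $L^2$. On it, $K$ is lower semicontinuous by Fatou's lemma, and strictly convex where finite. So Assumption 1 holds too.

Let $u\in U^{\rm ad}$. Then $|x^u(1)|\le1/2$, so $|x^u(t)|\le1/2+s$. Using $s\le s^{2\kappa}$ and $s^\kappa(1-s^\kappa)\le1/4$, we get

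$$|y^u(t)|\le(1-s^\kappa)(1+2s)\le1-s^\kappa/2.$$

Both $\gamma_y(r)$ and $|\gamma_y'(r)|$ are at most $n_y(1-|r|)^{-1-n_y/2}$, and $\kappa(1+n_y/2)<1$. Hence there is a finite constant $D$, independent of $\lambda$, such that

$$\int_0^1\big[\gamma_y(y^u)+|C\gamma_y'(y^u)|\big]\,dt\le D\qquad\text{for all }u\in U^{\rm ad}.$$

The control $u\equiv1/2$ is in $U^{\rm ad}$, so it has finite cost, although $y^u(1)=1$. Thus (C2) fails.

Now take $\lambda>\epsilon\,(D+\gamma_u'(1/2))$ and suppose that (C1) holds. All variations of $u^*$ that are small in $L^\infty$ are then admissible. Stationarity gives, a.e.,

$$\epsilon\gamma_u'(u^*(t))=\lambda-\epsilon\int_t^1C\gamma_y'(y^{u^*})\,d\tau>\epsilon\gamma_u'(1/2).$$

So $u^*>1/2$ a.e. and $y^{u^*}(1)>1$, a contradiction. Thus (C1) fails as well.

## VII. CONCLUSIONS

Under Assumptions 1 and 2, the equivalence theorem of [1] holds because the two problems have the same controls of finite cost. For a Lipschitz output matrix, strict interiority follows from two observations. Reaching the output bound has infinite cost. Once the output is interior, switching off the input where its penalty is large would save more than it costs.

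## APPENDIX

### Proof of Proposition 1

We combine a needle variation with the interpolation toward $\bar u$ used in [1]. For exponents at least $1$, the penalties (4) are even and convex. On $[-1+\beta_0/2,\,1-\beta_0/2]$, both are bounded by some constant $\Gamma$.

Let $E$ be any measurable set with $0<|E|<\beta_0/(4M)$. Put

$$\theta=4M|E|/\beta_0\in(0,1),\qquad w=(1-\theta)u^*+\theta\bar u.$$

Set $v=\bar u$ on $E$ and $v=w$ elsewhere. By (2), $\|y^v-y^w\|_\infty\le2M|E|=\theta\beta_0/2$. Since $u\mapsto y^u$ is affine,

$$y^v=(1-\theta)y^{u^*}+\theta z,\qquad z=y^{\bar u}+\frac{y^v-y^w}{\theta},\qquad \|z\|_\infty\le1-\frac{\beta_0}2.$$

Thus $v\in U^{\rm ad}$. Convexity and nonnegativity of the penalties give

$$\begin{aligned}
\gamma_y(y^v)&\le\gamma_y(y^{u^*})+\theta\Gamma&&\text{a.e.},\\
\gamma_u(v)&\le\gamma_u(u^*)+\theta\Gamma&&\text{a.e. outside }E,\\
\gamma_u(v)&\le\Gamma&&\text{a.e. on }E.
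\end{aligned}$$

Also $\|v-u^*\|_1\le2(\theta+|E|)$. By (3) and the optimality of $u^*$,

$$0\le K(v)-K(u^*)\le2\Lambda(1+M)(\theta+|E|)+\epsilon\Gamma(2\theta+|E|)-\epsilon\int_E\gamma_u(u^*)\,dt.$$

Since $\theta$ is a fixed multiple of $|E|$, we obtain $\int_E\gamma_u(u^*)\,dt\le N|E|$ with $N$ independent of $E$. If the set $\{\gamma_u(u^*)>N\}$ had positive measure, a subset of small positive measure would violate this bound. Hence $\gamma_u(u^*)\le N$ a.e., and $\|u^*\|_\infty<1$. ∎
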